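\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\newcommand{\hpi}{\pi_{\mathrm{h}}}
\newcommand{\ppi}{\pi_{\mathrm{Prod}}}
\newcommand{\um}{u_{\mathrm{max}}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\du}{\delta_{\mathbf{u}}}
\newcommand{\dr}{\delta_{\mathbf{r}}}
\newcommand{\SAT}{\mathrm{SAT}}

\begin{document}
\title{Sharp Environment-Dependent Depth Bounds for Reward Machine Inference}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Depth Bounds for Reward Machine Inference}
\institute{}
\maketitle

\begin{abstract}
A reward machine records how far an agent has progressed through a task.
Shehab, Aspeel and Ozay showed that a machine with at most $\um$ nodes and its
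labeling function can be inferred, up to policy equivalence, from the agent's
policy on state trajectories of length $|\cS|\um^2$. This paper replaces the
number of states $|\cS|$ by a parameter $\rho\le|\cS|$ of the transition graph,
which can stay bounded as the environment grows. We prove that depth
$1+2b\rho\um$ suffices when every state has at most $b$ successors, and that
depths $O(\rho\um^2)$ and $2^{O(\rho)}\um$ always suffice. Conversely,
\emph{every} communicating environment in which actions have an effect requires
depth $(2\rho-o(1))\um$, and some require $2^{\Omega(\rho)}\um$. A family of
such environments therefore admits depth $O(\um)$ exactly when $\rho$ is
bounded on it. When every state offers a choice and the policy differs between
nodes, the optimal depth is $(\rho+o(1))\um$. The results are illustrated on
several classes of environments.
\end{abstract}

\section{Introduction}

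A robot that fetches, delivers or patrols must remember which parts of its job
are done. Reward machines (RMs) store this information in a finite automaton
driven by labels of the visited states~\cite{icarte}. Shehab, Aspeel and Ozay
showed that the automaton can be inferred from an expert's policy, first with
known labels~\cite{shehab25} and then from raw states alone~\cite{shehab26}.

Their method reads the policy on all trajectories up to some depth. The amount
of data generally grows exponentially with that depth, so one would like to know
the smallest depth that guarantees a correct answer. The main result
of~\cite{shehab26} is that $|\cS|\um^2$ is enough, where $\cS$ is the state set
of the Markov decision process (MDP) and $\um$ bounds the number of nodes. This
guarantee is the same for all environments of a given size, although the
learner knows which environment it is in.

Earlier bounds come from three kinds of argument. Determinizing the environment
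gives lengths exponential in $|\cS|$~\cite{xu}. Removing cycles from a product
with two machines gives $|\cS|\um^2$; this is the argument
of~\cite{shehab25,shehab26}, and it also appears in later work~\cite{corazza}.
Finally, the classical methods of partition refinement~\cite{moore} and linear
algebra~\cite{schutz,tzeng} give bounds linear in the size of a product
automaton. In particular, Larrauri and Bloem~\cite[Theorem~1]{larrauri} bound
distinguishing sequences under input restrictions, and their theorem, applied
to the disjoint union of two machines, yields depth $2(|\cS|+1)\um$. We
therefore regard a depth of about $2|\cS|\um$ as the bound to beat. All these
bounds grow at least linearly with $|\cS|$.

We show that the depth is controlled by a different quantity, the
\emph{balanced ladder number} $\rho$ of the transition graph.
Proposition~\ref{prop:upper} gives upper bounds in which $|\cS|$ does not
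appear. Proposition~\ref{prop:lower} gives a lower bound for each individual
communicating environment, which matches them up to the branching factor.
Proposition~\ref{prop:sep} finds the exact leading constant when the policy
differs between nodes. Proposition~\ref{prop:exp} shows that, without a bound
on branching, the exponential dependence on $\rho$ in our linear bound is
unavoidable.

\medskip
\textbf{Notation:} We write $[n]=\{1,\dots,n\}$, and $\Delta(X)$ for the
probability simplex over a finite set $X$. Sequences are concatenated by
juxtaposition. A set \emph{splits} a pair if it contains exactly one of its two
elements.

\section{Preliminaries}

\subsection{Markov decision processes and reward machines}

We use the setting of~\cite{shehab26}. An \emph{MDP model}
$\cM=(\cS,\cA,\cP,\mu_0,\gamma)$ has finite state and action sets, a kernel
$\cP:\cS\times\cA\to\Delta(\cS)$, an initial distribution $\mu_0$ and a
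discount $\gamma\in[0,1)$. A pair of states $(x,y)$ is a \emph{transition},
written $x\to y$, if $\cP(y|x,a)>0$ for some $a$. For a dummy start symbol
$\emptyset$, we write $\emptyset\to y$ if $\mu_0(y)>0$. A \emph{walk} is a
sequence of states joined by transitions, and a \emph{trajectory} of length $T$
is a walk $(s_1,\dots,s_T)$ with $\emptyset\to s_1$.

The model is \emph{communicating} if there is a walk from every state to every
other. Its \emph{branching factor} $b$ is the largest number of successors of a
state. A state $s$ is a \emph{decision state} if
$\cP(\cdot|s,a)\ne\cP(\cdot|s,a')$ for some actions $a,a'$.

A \emph{labeled RM model} $\cG$ consists of a finite node set $\cU$, an initial
node $u_I$, a labeling function $L:\cS\to\mathrm{AP}$ and a transition function
$\du:\cU\times\mathrm{AP}\to\cU$. On reading the state $s$, it moves from $u$
to $\du(u,L(s))$. We denote by $\cG(\tau)$ the node reached from $u_I$ on
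reading the trajectory $\tau$. Adding an output function
$\dr:\cU\times\mathrm{AP}\to\mathbb{R}$ gives a \emph{labeled RM}.

\subsection{Product MDP}

An MDP model and a labeled RM define a product MDP on $\cS\times\cU$. The
expert maximizes discounted reward plus entropy, the latter with weight
$\lambda>0$. We use the standard description of the optimum~\cite{geist}: the
equations
\begin{equation}\label{eq:bellman}
\begin{aligned}
Q(s,u,a)&=\sum_y\cP(y|s,a)\big[\dr(u,L(y))+\gamma V(y,\du(u,L(y)))\big],\\
V(s,u)&=\lambda\log\sum_a e^{Q(s,u,a)/\lambda}
\end{aligned}
\end{equation}
have a unique solution, and the optimal policy is
$\ppi(a|s,u)\propto e^{Q(s,u,a)/\lambda}$.

\section{Problem Statement}

\subsection{History Policy and Negative Examples}

The learner sees no rewards, labels or nodes. For a trajectory $\tau$ ending in
the state $s$, it sees the \emph{history policy}\footnote{As
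in~\cite{shehab25}, the policy is observed on histories that the MDP can
generate, at the state where they end.}
\begin{equation}\label{eq:history}
\hpi(\tau)=\ppi(\cdot\,|\,s,\cG(\tau)).
\end{equation}
Its restriction to trajectories of length at most $l$ is $\hpi^l$. Labeled RMs
with the same history policy are \emph{policy-equivalent}.

A \emph{negative example} is a pair of trajectories $\{\tau,\tau'\}$ with the
same last state and $\hpi(\tau)\ne\hpi(\tau')$. Problem~1 of~\cite{shehab26},
denoted $\SAT_l$, is a Boolean encoding of the following task: find a labeled
RM model $\hat\cG$ with at most $\um$ nodes such that
$\hat\cG(\tau)\ne\hat\cG(\tau')$ for every negative example whose two
trajectories have length at most $l$.

\subsection{Formal problem statement}

\begin{definition}
Fix $\cM$ and $\um$. A depth $l$ is \textbf{sufficient} for a labeled RM with
at most $\um$ nodes if
\begin{enumerate}
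\item[(S1)] every solution of $\SAT_l$ solves $\SAT_j$ for all $j$, and
\item[(S2)] every labeled RM with at most $\um$ nodes and the same $\hpi^l$ is
policy-equivalent to it.
\end{enumerate}
The \textbf{optimal depth} $l^*=l^*(\cM,\um)$ is the least depth that is
sufficient for all labeled RMs with at most $\um$ nodes.
\end{definition}

Both conditions persist when $l$ increases. Condition (S1) is what the proof
of~\cite[Proposition~1]{shehab26} establishes for $l=|\cS|\um^2$. Without (S2),
no algorithm can be sure to recover the machine from $\hpi^l$. Our upper bounds
give both conditions, and our lower bounds violate both. We ask:
\begin{enumerate}
\item[(P1)] How large is $l^*(\cM,\um)$ for a given environment $\cM$?
\item[(P2)] For which families of environments is $l^*=O(\um)$, uniformly in
the number of states?
\end{enumerate}

\section{Methodology}

\subsection{Ladders and the Sufficient Depth}

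A machine can hide behavior at a large depth only by forcing a long walk. It
can use the same node at two moments of that walk only if the environment has
no shortcut from the earlier moment past the later one. This suggests the
following definition.

\begin{definition}
A \textbf{ladder} is a sequence of transitions $(x_1,y_1),\dots,(x_k,y_k)$ such
that $x_i\not\to y_j$ whenever $i<j$. The \textbf{ladder number} $h$ is the
largest length of a ladder.

A potential $\psi:\cS\to\mathbb{R}$ gives the transition $(x,y)$ the weight
$1+\psi(x)-\psi(y)$. The \textbf{balanced ladder number} $\rho$ is the least
real number for which some $\psi:\cS\to[0,\rho]$ gives every ladder total
weight at most $\rho$.
\end{definition}

The sources $x_i$ of a ladder are distinct, as are its targets $y_i$, and every
subsequence of a ladder is a ladder. The minimum defining $\rho$ is a finite
linear program, so it is attained. The number $h$ is known as the triangle
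number of a zero pattern (see~\cite{deaett}), and ladders are the semi-ladders
of~\cite{fabianski} for the complementary relation.

Let $d$ be the least rank of a real matrix $\Phi$, indexed by
$(\cS\cup\{\emptyset\})\times\cS$, such that $\Phi_{xy}\ne0$ exactly when
$x\to y$. Then
\begin{equation}\label{eq:chain}
1\le\rho\le h\le d\le|\cS|.
\end{equation}
Indeed, the weights along a cycle average to $1$, and a single transition is a
ladder. The choice $\psi=0$ gives $\rho\le h$. A ladder selects a nonsingular
triangular submatrix of $\Phi$, and $\Phi$ has $|\cS|$ columns.

A \emph{ladder coloring} of a walk assigns colors to its steps so that the
steps of each color, in order of time, form a ladder.

\begin{lemma}\label{lem:color}
A walk that has a ladder coloring with $\chi$ colors has at most $\rho(\chi+1)$
steps.
\end{lemma}
\begin{proof}
Take an optimal $\psi$. The total weight of the walk is at most $\rho\chi$. By
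telescoping, it is at least the number of steps minus $\rho$. \qed
\end{proof}

We can now state the main result.

\begin{proposition}[Sufficient Depth]\label{prop:upper}
For every MDP model and every $\um\ge1$,
\begin{subequations}
\begin{align}
l^*&\le d\,(2\um-1),\label{eq:rank}\\
l^*&\le 1+\rho\,(\um^2+1),\label{eq:quad}\\
l^*&\le 1+2b\rho\,\um,\label{eq:branch}\\
l^*&\le 4000\,\rho^3\,9^{\rho}\,\um.\label{eq:linear}
\end{align}
\end{subequations}
\end{proposition}

By~\eqref{eq:chain}, the first bound never exceeds those recalled in the
introduction. Its proof adapts the dimension argument
of~\cite{schutz,tzeng}; the main contribution lies in the other three. Extra
constraints on the candidates, such as known labels or the non-stuttering
constraint of~\cite{shehab26}, only remove solutions, so all four bounds remain
valid under them.

\subsection{Proof of Proposition~\ref{prop:upper}}

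An \emph{agent} is a labeled RM model with at most $\um$ nodes together with an
arbitrary map $\cS\times\cU\to\Delta(\cA)$. It has a history policy as
in~\eqref{eq:history}. A \emph{critical trajectory} for two agents is a
shortest trajectory on which their history policies differ.

\begin{lemma}\label{lem:reduce}
If every critical trajectory for the expert and another agent has length at
most $l$, then $l$ is sufficient for the expert's labeled RM.
\end{lemma}
\begin{proof}
Condition (S2) is immediate. Let $\hat\cG$ solve $\SAT_l$. For each trajectory
$\tau$ of length at most $l$, with last state $s$, assign the distribution
$\hpi(\tau)$ to $(s,\hat\cG(\tau))$. The constraints of $\SAT_l$ make this
assignment consistent. Extend it arbitrarily. The resulting agent agrees with
the expert up to length $l$, hence everywhere. So $\hat\cG$ sends the two
trajectories of any negative example to different nodes. \qed
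\end{proof}

For the rest of this subsection, fix two agents and a critical trajectory
$(s_1,\dots,s_T)$, and set $s_0=\emptyset$. Let $\cV$ be the disjoint union of
the two node sets, and $n=|\cV|\le2\um$. For $0\le t\le T$, let $p_t$ and $q_t$
be the nodes of the two agents after reading $s_1,\dots,s_t$. We view
$e_t=\{p_t,q_t\}$ as an edge of a multigraph on $\cV$.

\begin{lemma}\label{lem:cut}
For each $0\le t<T$, some set $X_t\subseteq\cV$ splits $e_t$ but splits no
$e_i$ with $i<t$ and $s_i\to s_{t+1}$.
\end{lemma}
\begin{proof}
For $v\in\cV$, start the agent that owns $v$ at that node, feed it
$s_{t+1},\dots,s_T$, and let $f(v)$ be its final action distribution at $s_T$.
Then $f(p_t)\ne f(q_t)$. If $i<t$ and $s_i\to s_{t+1}$, then
$(s_1,\dots,s_i,s_{t+1},\dots,s_T)$ is a trajectory of length less than $T$, so
$f(p_i)=f(q_i)$. Take $X_t=\{v:f(v)=f(p_t)\}$. \qed
\end{proof}

The next lemma is the heart of~\eqref{eq:linear}. The situation in
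Lemma~\ref{lem:cut} is that of a connectivity blocking set in the sense of
Parter and Tzalik~\cite{parter}. They assume that the deleted edge sets have
bounded degree. Here these sets can have any degree, and only the pattern of
their intersections is restricted. The proof combines three familiar tools:
branching on the edges of a path, ball growing~\cite{awerbuch} and random
landmarks~\cite{thorup}.

\begin{lemma}\label{lem:sparse}
Let $I\subseteq[T-1]$ and let $k\ge1$ be an integer. Suppose that every ladder
with sources in $\{s_i:i\in I\}$ and targets in $\{s_{t+1}:t\in I\}$ has length
at most $k$. Then $|I|\le48\,k\,3^k\,n$.
\end{lemma}
\begin{proof}
For $t\in I$, put $A_t=\{i\in I:s_i\to s_{t+1}\}$, so that $t\in A_t$. Let
$H_t$ be the multigraph on $\cV$ with the edges $e_i$ for $i\in A_t$, $i<t$. By
Lemma~\ref{lem:cut}, the ends of $e_t$ lie in different components of $H_t$.

\smallskip\noindent
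\emph{Step 1: few first choices.} Let $\mathcal{F}$ be a totally ordered family
of subsets of $I$, each of size at most $R$, where $R\ge1$. Let $F_t$ be the
first member of $\mathcal{F}$ contained in $A_t$, if there is one. We claim
that
\begin{equation}\label{eq:few}
F_t\text{ takes at most }kR^{k-1}\text{ values as }t\text{ ranges over }I.
\end{equation}
Let $J\subseteq I$ be a set of indices for which $F_t$ exists. Let $\ell(J)$ be
the largest length of a ladder with sources in $\{s_i:i\in I\}$ and targets in
$\{s_{t+1}:t\in J\}$. We show by induction on $\ell(J)$ that $F_t$ takes at
most $\sum_{0\le j<\ell(J)}R^j$ values on $J$. This implies~\eqref{eq:few}.

If $\ell(J)=0$, then $J$ is empty. Otherwise choose $t^*\in J$ such that
$F_{t^*}$ comes first among the sets $F_t$, $t\in J$. If $t\in J$ and
$F_t\ne F_{t^*}$, then $F_{t^*}\not\subseteq A_t$. Thus $t$ lies in one of the
at most $R$ sets
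\[
J_i=\{t\in J:s_i\not\to s_{t+1}\},\qquad i\in F_{t^*}.
\]
Placing the transition $(s_i,s_{t^*+1})$ in front of a ladder for $J_i$ gives a
ladder for $J$. Hence $\ell(J_i)\le\ell(J)-1$, and the induction is complete.

\smallskip\noindent
\emph{Step 2: a scale for each edge.} Put $K=3^k$ and $r_j=(3^j-1)/2$, so that
\[
2r_j+1=3^j\qquad\text{and}\qquad r_j+3^j=r_{j+1}.
\]
Fix $t\in I$, and write $B_t(z,r)$ for the ball of radius $r$ about $z$ in
$H_t$. Let $\beta_j$ be the smaller of $|B_t(p_t,r_j)|$ and $|B_t(q_t,r_j)|$.
Since $\beta_0=1$ and $\beta_j\le n$, there is a least $j\ge0$ with
$\beta_{j+1}\le K\beta_j$, and it satisfies $\beta_j\ge K^j$. Let $m\ge0$ be
the integer for which $x=2^mK^j$ satisfies $x\le\beta_j<2x$. Call $(j,m)$ the
\emph{type} of $t$. Name the ends $z_t,z_t'$ of $e_t$ so that $z_t$ attains the
minimum in $\beta_{j+1}$. Then
\begin{equation}\label{eq:balls}
|B_t(z_t,r_j)|\ge x,\qquad|B_t(z_t',r_j)|\ge x,\qquad|B_t(z_t,r_{j+1})|<2Kx.
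\end{equation}

\noindent
\emph{Step 3: landmarks.} Fix a type $(j,m)$, and let $I_{j,m}$ be the set of
indices of that type. Form $Y\subseteq\cV$ by including each vertex
independently with probability $1/(4Kx)$. Call $t\in I_{j,m}$ \emph{good} if
$Y$ misses $B_t(z_t,r_{j+1})$ and meets $B_t(z_t',r_j)$. These two balls lie in
different components of $H_t$, so the two events are independent.
By~\eqref{eq:balls}, $t$ is good with probability at least
$\frac12(1-e^{-1/(4K)})\ge1/(16K)$. Fix a set $Y$ for which at least
$|I_{j,m}|/(16K)$ indices are good.

\smallskip\noindent
\emph{Step 4: double counting.} For $v\in\cV\setminus Y$, consider the paths
from $v$ to $Y$ with at most $3^j$ edges in the multigraph $(e_i)_{i\in I}$.
Let $\mathcal{F}^v$ be the family of their index sets, in increasing order of
largest index, with ties broken in a fixed way. Define $F^v_t$ as in Step~1. We
claim that
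\begin{equation}\label{eq:decode}
\max F_t^v=t\qquad\text{whenever $t$ is good and }v\in B_t(z_t,r_j).
\end{equation}
Such a $v$ is not in $Y$. Go from $v$ to $z_t$ in $H_t$, cross $e_t$, and go
from $z_t'$ to $Y$ in $H_t$. This gives a path with at most $2r_j+1=3^j$ edges,
whose indices lie in $A_t$ and have maximum $t$. On the other hand, a member of
$\mathcal{F}^v$ contained in $A_t$ with maximum less than $t$ would be a path
in $H_t$. It would end within distance $r_j+3^j=r_{j+1}$ of $z_t$, where $Y$
has no vertex. This proves~\eqref{eq:decode}.

Count the pairs $(t,v)$ in~\eqref{eq:decode}. Each good $t$ occurs in at least
$x$ of them. By~\eqref{eq:few}, each $v$ occurs in at most $k3^{j(k-1)}$.
Therefore
\[
|I_{j,m}|\le16K\cdot\frac{nk\,3^{j(k-1)}}{2^m3^{jk}}
=16\,k\,3^kn\cdot3^{-j}2^{-m}.
\]
Summing over $j,m\ge0$ proves the lemma. \qed
\end{proof}

\begin{proof}[of Proposition~\ref{prop:upper}]
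By Lemma~\ref{lem:reduce}, it is enough to bound $T$. For $t\in[T-1]$, step $t$
means the transition $(s_t,s_{t+1})$.

\smallskip\noindent
\emph{Bound~\eqref{eq:rank}.} For $0\le i,t<T$, let
$Z_{it}=\mathbf{1}_{X_t}(p_i)-\mathbf{1}_{X_t}(q_i)$. Column $t$ is the image
of $\mathbf{1}_{X_t}$ under a fixed linear map on $\mathbb{R}^{\cV}$ that
vanishes on constants. Hence $Z$ has rank at most $n-1$. The matrix
$(\Phi_{s_is_{t+1}})_{i,t}$ has rank at most $d$. The entrywise product of the
two is a submatrix of their Kronecker product, so it has rank at most $d(n-1)$.
By Lemma~\ref{lem:cut}, it is triangular with nonzero diagonal. Thus
$T\le d(n-1)$.

\smallskip\noindent
\emph{Bound~\eqref{eq:quad}.} Color step $t$ by $(p_t,q_t)$. If $i<t$ have the
same color, then $X_t$ splits $e_i$, so $s_i\not\to s_{t+1}$. This is a ladder
coloring with at most $\um^2$ colors, and Lemma~\ref{lem:color} applies.

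\smallskip\noindent
\emph{Bound~\eqref{eq:branch}.} Fix a state $y$. The principal submatrix of $Z$
on $\{t:s_{t+1}=y\}$ is triangular with nonzero diagonal, so this set has at
most $n-1$ elements. Consequently, for each step $i$, at most $b(n-1)$ steps
$t$ satisfy $s_i\to s_{t+1}$, and $i$ is one of them. Color the steps from last
to first, giving step $i$ a color not used by any $t>i$ with $s_i\to s_{t+1}$.
This yields a ladder coloring with at most $b(n-1)$ colors. By
Lemma~\ref{lem:color}, $T-1\le\rho(b(n-1)+1)\le2b\rho\um$.

\smallskip\noindent
\emph{Bound~\eqref{eq:linear}.} Take an optimal potential $\psi$, and let $D$
be the set of steps of weight at least $3/4$. Each step has weight at most
$\rho$, and the total weight is at least $T-1-\rho$. Hence
$T-1-\rho\le\frac34(T-1)+\rho|D|$, that is,
\[
T\le1+4\rho(|D|+1).
\]
Partition $D$ by the value of $\lfloor4\psi(s_t)\rfloor$ into at most
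$4\rho+1\le5\rho$ classes. If $i$ and $t$ lie in the same class $I$, then
$1+\psi(s_i)-\psi(s_{t+1})>\frac34-\frac14=\frac12$. So $I$ satisfies the
hypothesis of Lemma~\ref{lem:sparse} with $k=\lfloor2\rho\rfloor$. It follows
that
\[
|D|\le5\rho\cdot48\cdot2\rho\cdot9^\rho\cdot2\um=960\,\rho^29^\rho\um,
\]
and $T\le1+4\rho+3840\rho^39^\rho\um\le4000\rho^39^\rho\um$. \qed
\end{proof}

\subsection{The Necessary Depth}

We next show that $\rho$ also bounds the depth from below in each individual
environment. In Propositions~\ref{prop:lower} and~\ref{prop:sep}, the model
$\cM$ is fixed, $\um\to\infty$, and the implied constants depend on $\cM$.

\begin{proposition}[Necessary Depth]\label{prop:lower}
Every communicating MDP model with a decision state satisfies
$l^*\ge2\rho\,\um-O(\sqrt{\um})$.
\end{proposition}

The decision state is needed: without one, \eqref{eq:bellman} makes every
optimal policy uniform. Propositions~\ref{prop:upper} and~\ref{prop:lower}
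together answer (P1) up to the factor $b$, and give a characterization for
(P2).

\begin{corollary}\label{cor:char}
Every communicating MDP model with a decision state satisfies
\[
2\rho\le\liminf_{\um\to\infty}\frac{l^*}{\um}
\le\limsup_{\um\to\infty}\frac{l^*}{\um}\le2b\rho.
\]
For a family of such models, there is a constant $C$ with $l^*\le C\um$ for all
members and all $\um$ if and only if $\rho$ is bounded on the family.
\end{corollary}

Call a labeled RM \emph{separating} if $\ppi(\cdot|s,u)\ne\ppi(\cdot|s,u')$
whenever $(s,u)$ and $(s,u')$ are distinct accessible product states. For such
experts the factor $b$ disappears. The candidates in (S1) and (S2) need not be
separating.

\begin{proposition}[Exact Depth for Separating Machines]\label{prop:sep}
In every MDP model, depth $2+\lfloor\rho(\um+1)\rfloor$ is sufficient for every
separating labeled RM with at most $\um$ nodes. If the model is communicating
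and all its states are decision states, then:
\begin{enumerate}
\item[(i)] the least depth sufficient for all these machines is
$\rho\,\um+O(\sqrt{\um})$;
\item[(ii)] when $\mathrm{AP}=\cS$ and $L$ is the identity, Lebesgue-almost
every output function makes a given labeled RM model separating.
\end{enumerate}
\end{proposition}

Without separation or bounded branching, the depth can far exceed $\rho\um$.

\begin{proposition}[The Exponential Factor Is Necessary]\label{prop:exp}
Fix $\varepsilon\in(0,1)$. For all sufficiently large $n$, there is a
communicating MDP model with two actions such that
\[
\rho\le h\le\frac{100\log_2n}{\varepsilon}\qquad\text{and}\qquad
l^*\ge\frac{n^{1-\varepsilon}}{4}\,\um\quad\text{for all }\um\ge4n.
\]
\end{proposition}

Take $\varepsilon=1/2$ and combine this with~\eqref{eq:linear}. The supremum of
$l^*/\um$, over all $\um$ and all models with $\rho\le r$, is then
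$2^{\Theta(r)}$ as $r\to\infty$. Taking $\um=4n$ instead gives
$l^*=\Omega(\um^{2-\varepsilon})$ with $\rho=O(\log\um)$. So the exponent $2$
in~\eqref{eq:quad} cannot be lowered in any bound that is polynomial in $\rho$.

\subsection{Proofs of Propositions~\ref{prop:lower} and~\ref{prop:sep}}

All the machines we construct have $\mathrm{AP}=\cS$ and the identity labeling.
Their policies must be optimal for actual rewards. The next lemma ensures this;
it is a form of potential shaping~\cite{ng,cao}.

\begin{lemma}\label{lem:score}
Fix a labeled RM model with the identity labeling. For every \emph{score}
$W:\cU\times\cS\to\mathbb{R}$, there is an output function $\dr^W$ whose
optimal policy is
\begin{equation}\label{eq:score}
\ppi(a|s,u)\propto\exp\Big(\frac1\lambda\sum_y\cP(y|s,a)W(u,y)\Big).
\end{equation}
The map $W\mapsto\dr^W$ is smooth, and every output function is in its image.
\end{lemma}
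\begin{proof}
Set $Q(s,u,a)=\sum_y\cP(y|s,a)W(u,y)$, define $V$ from $Q$ as
in~\eqref{eq:bellman}, and put $\dr^W(u,y)=W(u,y)-\gamma V(y,\du(u,y))$. Then
$(Q,V)$ solves~\eqref{eq:bellman}. Conversely, given $\dr$ with solution
$(Q,V)$, the score $W(u,y)=\dr(u,y)+\gamma V(y,\du(u,y))$ has $\dr^W=\dr$. \qed
\end{proof}

Note that~\eqref{eq:score} does not involve $\du$. Given a decision state $o$
and a node $u^\circ$, choose a state $y^\circ$ such that $\cP(y^\circ|o,a)$
depends on $a$, and let $W$ be the indicator of $(u^\circ,y^\circ)$. The policy
is then nonuniform at $(o,u^\circ)$ and uniform at all nodes other than
$u^\circ$. We say that this score \emph{marks} $u^\circ$ at $o$.

\begin{lemma}\label{lem:fail}
Suppose two labeled RMs with at most $\um$ nodes have the same $\hpi^l$, and
one of them has a negative example whose trajectories the other sends to a
single node. Then (S1) and (S2) both fail at depth $l$ for the former.
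\end{lemma}
\begin{proof}
The two machines have the same negative examples up to length $l$, so the model
of the latter solves $\SAT_l$. It violates the given negative example. Its
history policy takes equal values on that pair, so the machines are not
policy-equivalent. \qed
\end{proof}

We also need a converse to Lemma~\ref{lem:color}.

\begin{lemma}\label{lem:walk}
Let $o$ be a state of a communicating MDP model. For all large $\chi$, some
walk from $o$ to $o$ has at least $\rho\chi-O(\sqrt\chi)$ steps and a ladder
coloring with at most $\chi$ colors.
\end{lemma}
\begin{proof}
A shortest path between two states is a ladder. So if a real-valued $\psi$
gives every ladder weight at most $r$, then $\psi(x)-\psi(y)\le r$ for all
$x,y$, and a translate of $\psi$ takes values in $[0,r]$. The range constraint
can thus be dropped from the linear program defining $\rho$.

By duality, $\rho$ is the maximum of $\sum_\Lambda z_\Lambda|\Lambda|$ over
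probability vectors $z$ on ladders for which, at every state, the $z$-weighted
numbers of entering and leaving transitions are equal. Take a rational optimum
and clear denominators. We obtain $M$ ladders, with repetitions, that together
contain $\rho M$ transitions and form a directed multigraph with equal in- and
out-degrees. This multigraph decomposes into closed walks.

For an integer $B\ge1$, build a closed walk $C$ as follows. Start at $o$, visit
each of these closed walks in turn and traverse it $B$ times, and return to
$o$. The connecting paths have $c$ steps in total, with $c$ independent of $B$.
Ignoring the order of time, assign the steps of $C$ bijectively to the entries
of $BM+c$ ladders: $B$ copies of each of the $M$ ladders, and one singleton for
each connecting step.

Now traverse $C$ a total of $B$ times. If a step of $C$ is assigned to entry
$i$ of ladder number $a$, give its occurrence in lap $j$ the color $(a,j-i)$.
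Within a color, each entry of the ladder occurs at most once, and later entries
occur in later laps. This is therefore a ladder coloring. It uses at most
$(BM+c)(B+h)$ colors, and the walk has at least $\rho MB^2$ steps. The largest
$B$ with $(BM+c)(B+h)\le\chi$ satisfies $MB^2=\chi-O(\sqrt\chi)$. \qed
\end{proof}

\begin{proof}[of Proposition~\ref{prop:lower}]
Let $o$ be a decision state, and apply Lemma~\ref{lem:walk} with $\chi=\um-3$.
We get a walk $o=w_0,w_1,\dots,w_T=o$ with $T\ge\rho\um-O(\sqrt{\um})$, and we
may assume $T\ge2$. Let $\kappa(t)$ be the color of the step $(w_{t-1},w_t)$.

The nodes are the colors and three more, $u_I$, $\omega$ and $\bot$. Put
$\kappa(T+1)=\omega$. The model $\cG_1$ stays at $u_I$ until it reads $o$, and
has
\[
\du(u_I,o)=\kappa(1),\qquad\du(\kappa(t),w_t)=\kappa(t+1)\quad(t\in[T]).
\]
All its other moves lead to $\bot$. This is well defined because the targets of
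a ladder are distinct. The model $\cG_2$ is the same, except that
$\du(\omega,w_1)=\kappa(2)$.

Call the product state $(w_t,\kappa(t+1))$ \emph{stage} $t$. The stages are
distinct because the sources of a ladder are distinct. Suppose that a step from
stage $t<T$ avoids $\bot$. Then it reads a state $w_j$ with
$\kappa(j)=\kappa(t+1)$ and arrives at stage $j$. Since $w_t\to w_j$, the
ladder property gives $j\le t+1$. So the stage rises by at most one per step.
The node $\omega$ occurs only at stage $T$, and reaching it takes a trajectory
of length at least $T+1$. The two models are in the same node up to and
including their first visit to $\omega$. Afterwards $\cG_1$ stays at $\bot$,
while $\cG_2$ needs at least $T$ more steps to return to $\omega$.

Give both models the score that marks $\omega$ at $o$. Their history policies
then agree up to length $2T$. Let $\sigma$ be a trajectory that ends at its
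first visit to $o$. Put $w=(w_1,\dots,w_T)$ and $\tau=\sigma ww$. Being a
decision state, $o$ has a successor other than $w_1$. Let $\tau'$ follow
$\sigma w$, move to that successor, and return to $o$. Then
\[
\cG_2(\tau)=\omega,\qquad\cG_2(\tau')=\cG_1(\tau)=\cG_1(\tau')=\bot.
\]
So $\{\tau,\tau'\}$ is a negative example of the second machine that the first
sends to a single node. By Lemma~\ref{lem:fail}, $l^*>2T$. \qed
\end{proof}

\begin{proof}[of Proposition~\ref{prop:sep}]
The upper bound combines Lemma~\ref{lem:color} with the state-counting idea
from conformance testing (see~\cite{larrauri}). Let $(s_1,\dots,s_T)$ be
critical for a separating expert and another agent, with $T\ge3$. Let $q_t$ be
the node of the other agent after reading $s_1,\dots,s_t$. For $t\in[T-2]$,
color the step $(s_t,s_{t+1})$ by $q_t$.

Suppose that $i<t$ have the same color and $s_i\to s_{t+1}$. The trajectories
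$(s_1,\dots,s_i,s_{t+1})$ and $(s_1,\dots,s_{t+1})$ take the other agent to the
same product state. Both have length less than $T$, so the expert also has the
same action distribution on both. By separation, it is in the same node after
both. Appending $s_{t+2},\dots,s_T$ to the first trajectory then gives a
disagreement of length less than $T$, a contradiction. So the coloring is a
ladder coloring, and $T-2\le\rho(\um+1)$. Lemma~\ref{lem:reduce} gives the
upper bound.

For (ii), let $u\ne u'$. By~\eqref{eq:score}, the equality
$\ppi(\cdot|s,u)=\ppi(\cdot|s,u')$ implies
\[
\sum_y\big(\cP(y|s,a)-\cP(y|s,a')\big)\big(W(u,y)-W(u',y)\big)=0
\quad\text{for all }a,a'.
\]
Since $s$ is a decision state, one of these linear equations is nontrivial. The
scores that fail to separate thus lie in finitely many hyperplanes. By
Lemma~\ref{lem:score}, the output functions that fail to separate lie in the
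image of this null set under a smooth map between spaces of equal dimension.
That image is null.

For (i), take $\cG_1,\cG_2,\sigma,w$ and $T$ from the previous proof, and give
both models one score outside these hyperplanes. The models are in the same
node on all trajectories of length at most $T+1$, so they have the same
$\hpi^{T+1}$. The model $\cG_1$ sends $\sigma w_1$ to $\kappa(2)$ and
$\sigma ww_1$ to $\bot$, so this pair is one of its negative examples. The
model $\cG_2$ sends both to $\kappa(2)$. By Lemma~\ref{lem:fail}, depth
$T+1\ge\rho\um-O(\sqrt{\um})$ is not sufficient. \qed
\end{proof}

\subsection{Proof of Proposition~\ref{prop:exp}}

We build a long cycle with many shortcuts, and two machines that differ in one
stored bit. The shortcuts keep $h$ small, but each of them erases the bit.

\begin{proof}[of Proposition~\ref{prop:exp}]
Put $N=\lfloor n^{2-\varepsilon}\rfloor$, $\nu=\lceil10\log_2n\rceil$ and
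$k=\lceil4\nu/\varepsilon\rceil$. Take $n$ large enough that
$\nu^2\le n^{\varepsilon/2}$ and $2k\le N$.

\smallskip\noindent
\emph{Pairs and sets.} Choose $N$ ordered pairs $(p_t,q_t)$ of distinct
elements of $[n]$, independently and uniformly. The probability that some $k$
of them lie inside a set of $\nu$ points is at most
\[
n^\nu N^k(\nu/n)^{2k}\le n^\nu(\nu^2n^{-\varepsilon})^k
\le n^{\nu-\varepsilon k/2}<1.
\]
Fix a choice for which this does not happen. Any $k$ of the pairs, viewed as
edges, touch more than $\nu$ points. They therefore contain a forest with at
least $\nu/2\ge5\log_2n$ edges, and a uniformly random subset of $[n]$ splits
them all with probability at most $n^{-5}$.

Independently for each $t\in[N]$, choose $X_t$ uniformly among the subsets of
$[n]$ that contain $p_t$ and omit $q_t$. This conditioning multiplies
probabilities by at most $4$. So the probability that some $k$ of the sets all
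split the same $k$ pairs is at most $N^{2k}(4n^{-5})^k\le(4/n)^k<1$. Fix a
choice for which this does not happen either.

\smallskip\noindent
\emph{The environment.} Let $\cS=[N]$, with indices taken modulo $N$. Declare
$i\to t+1$ if $i=t$ or if $X_t$ does not split $\{p_i,q_i\}$. One action moves
from $i$ to $i+1$, and the other moves to a uniformly random successor. The
model is communicating. In a ladder of length $2k$, there is no transition from
the first $k$ sources to the last $k$ targets. This would give $k$ sets that
all split the same $k$ pairs. Hence $h<2k\le100\varepsilon^{-1}\log_2n$.

Some state has two successors, since otherwise the $N\ge2k$ steps of the cycle
would form a ladder. Rotate the numbering so that this state is $N$. It is a
decision state. Let the initial state be $1$.

\smallskip\noindent
\emph{The machines.} Put $m=\lfloor(\um-1)/n\rfloor$, and use the nodes
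$\{u_I\}\cup([n]\times[m])$. From $u_I$, the first machine moves to $(p_1,1)$
and the second to $(q_1,1)$. Their other moves are identical. On reading the
state $t+1$, where $t\in[N]$, the node $(v,c)$ moves to $(v',c')$ with
\[
v'=\begin{cases}p_{t+1}&\text{if }v\in X_t,\\
q_{t+1}&\text{otherwise,}\end{cases}
\qquad
c'=\begin{cases}\min(c+1,m)&\text{if }t=N,\\
c&\text{otherwise.}\end{cases}
\]
Give both machines the score that marks $(p_N,m)$ at the state $N$.

The two counters always agree. While a trajectory follows the cycle, the first
coordinates at the state $i$ are $p_i$ and $q_i$, respectively. On the first
step $i\to t+1$ with $i\ne t$, the set $X_t$ does not split $\{p_i,q_i\}$, so
the machines enter the same node and agree from then on. Along the cycle, up to
length $(m-1)N$, the counter is below $m$ and both policies are uniform. The
history policies therefore agree up to length $(m-1)N$.

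Let $\tau$ follow the cycle for length $mN$. It ends at the state $N$, with the
machines at $(p_N,m)$ and $(q_N,m)$, where the action distributions differ. Let
$\tau'$ extend $\tau$ by a step off the cycle and then follow the cycle to $N$.
After $\tau'$, the machines share a node, which is one of the two just named.
So one machine sends $\tau$ and $\tau'$ to a single node, and $\{\tau,\tau'\}$
is a negative example of the other. By Lemma~\ref{lem:fail},
\[
l^*>(m-1)N\ge\Big(\frac{\um}{n}-2\Big)\frac{n^{2-\varepsilon}}{2}
\ge\frac{n^{1-\varepsilon}}{4}\,\um
\]
for all $\um\ge4n$. \qed
\end{proof}

\section{Examples}

\subsection{Routing through a tree}

A robot descends a complete binary tree of height $H\ge1$, choosing a child at
each junction, and returns to the root from every leaf. Let $\psi$ be the
distance from the root. Downward transitions have weight $0$ and returns have
weight $H+1$. A ladder contains at most one return, so $\rho\le H+1$. One round
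trip is a ladder of weight $H+1$ for every potential, so
$\rho=H+1=\log_2(|\cS|+1)$. With $b=2$, we obtain
\[
2(H+1)\um-O(\sqrt{\um})\le l^*\le1+4(H+1)\um.
\]
For $H=19$ and $\um=10$, depth $801$ suffices. The bound $|\cS|\um^2$ is about
$10^8$, and $2|\cS|\um$ is about $2\cdot10^7$. The potential is essential here:
one downward transition from each junction already gives a ladder of length
$(|\cS|-1)/2$.

\subsection{Low-rank and dense dynamics}

If the kernel has rank $r$ as an $|\cS||\cA|\times|\cS|$ matrix, then summing
over actions and adding the row $\mu_0$ shows that $d\le r+1$. Depth
$(r+1)(2\um-1)$ then suffices, whatever the number of states.

Next, let each ordered pair of states be a transition independently with
probability $1/2$. A ladder of length $2k$ requires a $k\times k$ block of
non-transitions, which exists with probability at most $|\cS|^{2k}2^{-k^2}$.
Taking $k=\lceil3\log_2|\cS|\rceil$ in this estimate and
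using~\eqref{eq:quad}, almost every transition graph has
$l^*=O(\um^2\log|\cS|)$.

Finally, suppose that any two states have at most one common non-successor.
Then $h\le3$, and~\eqref{eq:linear} gives $l^*=O(\um)$ with an absolute
constant. The rank bound cannot give this. To see why, identify $\cS$ with both
the points and the lines of a projective plane, and forbid an arbitrary set of
incidences. This produces at least $2^{|\cS|^{3/2}}$ such graphs. On the other
hand, $M$ polynomials of degree at most $2$ in $v$ variables have at most
$\binom{2M+v}{v}$ zero patterns~\cite{ronyai}. With $M=|\cS|^2$ and
$v=2r|\cS|$, matrices of rank at most $r$ have $2^{O(r|\cS|\log|\cS|)}$
patterns. So some of these graphs have $d=\Omega(\sqrt{|\cS|}/\log|\cS|)$.

\subsection{Grid worlds}

Consider a square grid with moves to neighboring cells in both directions, as
in the experiments of~\cite{shehab26}. It contains $k=\Omega(|\cS|)$ dominoes,
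no two of which touch. Orienting each domino gives a ladder, and reversing all
the orientations gives another. The two weights sum to $2k$ for every
potential, so $\rho\ge k$. By Propositions~\ref{prop:upper}
and~\ref{prop:lower}, $l^*=\Theta(|\cS|\um)$ once $\um$ is large enough in
terms of the grid. For these environments, the factor $|\cS|$ cannot be
removed.

\section{Discussion and conclusion}

We have bounded the depth needed to infer a labeled reward machine, from above
and from below, by one parameter of the transition graph. In every
communicating environment with a decision state, the balanced ladder number
gives the growth rate of the optimal depth up to the branching factor. It also
decides which families of such environments admit a depth linear in $\um$ and
independent of their size. The inference procedure of~\cite{shehab26} needs no
change to use the smaller depths.

Some limitations remain. The lower bounds use one label per state and do not
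impose the non-stuttering constraint, and those for a fixed environment are
asymptotic in $\um$. Prior knowledge of the task may therefore allow smaller
depths. The program defining $\rho$ can have exponentially many constraints,
and we give no efficient algorithm for it, although any feasible potential
yields valid upper bounds. Like~\cite{shehab26}, we assume that the history
policy is known exactly. Finally, the best base of the exponential
in~\eqref{eq:linear} is open, as is the exact leading constant for
non-separating machines in a given environment.

\end{document}
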